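\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\begin{frontmatter}

\title{The price of point forecasting in decision-making under right-hand-side uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Decision-focused forecasting replaces a stochastic program with a deterministic surrogate fed by one tuned scenario. In this paper, we determine how much that replacement can cost. We consider two-stage programs with nonnegative costs and an arbitrary first stage. Only the right-hand side is uncertain, all of its entries may be forecast, and the recourse cost is a subadditive term plus separable convex penalties. For shortage penalties with log-concave marginal cost, some forecast yields decisions that cost at most $4/3$ times as much as any given feasible plan. This holds for every distribution, dimension and tie-breaking rule, and $4/3$ cannot be improved. We then show that the worst-case ratio is $1$ exactly when the penalties have log-concave second derivatives. For shortage penalties, it is finite exactly when the penalties are log-concave up to a common constant factor, and we determine it up to a logarithmic factor. We apply the results to newsvendor, product placement and reserve problems, and derive guarantees for rolling-horizon policies on finite scenario trees. All guarantees concern the best forecast, and not the effort needed to learn it.
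\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Many decisions under uncertainty are made by solving a deterministic model. The model receives one value for each uncertain parameter, and it is often much easier to change that value than to change the model. This has motivated methods that choose a forecast for the quality of the decision it induces \cite{Donti,SPO,Munoz}.

Among these methods, the bilevel framework of Mu\~noz, Pineda and Morales \cite{Munoz} covers problems with recourse. Its authors point out that it rests on an assumption, namely, that a good decision can be obtained by optimizing against a single scenario. If the assumption fails, neither more data nor a richer forecasting model can repair the loss. Later work has found problems in which one scenario reproduces the stochastic optimum \cite{Homem} and problems in which none does \cite{Schutte,Er}. Experiments suggest that one well-chosen scenario is often close to optimal even with integer decisions \cite{Bengio,Hemmati}.

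We study the worst-case ratio between the expected cost obtained with the best forecast and the optimal expected cost, which we call the \emph{price of point forecasting}. Our model has nonnegative costs and an uncertain right-hand side, all of which is forecast. The first stage is arbitrary. The recourse combines subadditive costs, such as linear costs, fixed charges and integrality, with separable convex penalties. Of particular interest are \emph{shortage penalties}, which are nondecreasing and tend to zero as the surplus grows.

Within this model, our contributions are the following:
\begin{itemize}
\item[-] We prove that the price is exactly $4/3$ for the class of shortage penalties with log-concave marginal cost (Theorem~\ref{thm:main}). The class contains all powers $p\ge1$ of the shortage and all linear-plus-quadratic shortage costs. In contrast, a forecast that ignores the first-stage cost has an unbounded ratio, even for one item with a linear penalty.
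\item[-] We characterize the penalties for which nothing is lost (Theorem~\ref{thm:exact}) and the shortage penalties for which the loss is bounded (Theorem~\ref{thm:bounded}). Log-concavity of the second derivative gives price $1$, that of the first derivative gives at most $4/3$, and that of the penalty itself, up to a constant factor, is necessary and sufficient for a finite price.
\item[-] We show that a limited reserve, beyond which the unit cost is $1+M$ times higher, has a price of order $M/\log M$. We also address the multi-stage extension left open in \cite{Munoz}. On a finite tree with $H$ stages, a rolling-horizon policy with suitable forecasts loses nothing for the penalties of Theorem~\ref{thm:exact}, and at most a factor $H$ for those of Theorem~\ref{thm:main}, provided its lookahead problems attain their minima.
\end{itemize}

Section~\ref{sec:framework} presents the model and earlier work. Section~\ref{sec:strategy} states the main results and constructs the forecast. Applications follow in Section~\ref{sec:applications}, worst-case examples in Section~\ref{sec:examples}, and conclusions in Section~\ref{sec:conclusions}.

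\section{Mathematical framework and related work}\label{sec:framework}

A decision maker observes a context $X=x$ and chooses $z\in Z$ before a random vector $Y\in\R^m$ is revealed. She would like to solve
\begin{equation}\label{eq:sp}
\min_{z\in Z}\ F(z),\qquad F(z)=\E[f(z;Y)\mid X=x],
\end{equation}
but solves instead, for a point forecast $\hat y\in\R^m$, the surrogate problem
\begin{equation}\label{eq:surrogate}
\min_{z\in Z}\ f(z;\hat y).
\end{equation}
The bilevel approach of \cite{Munoz} fits a map $x\mapsto\hat y$ so that the solution of \eqref{eq:surrogate} performs well in \eqref{eq:sp}. We are interested in the loss that remains when this map is unrestricted and the distribution is known. We therefore fix $x$ and omit the conditioning.

We consider costs of the form
\begin{equation}\label{eq:cost}
f(z;y)=c(z)+\inf_{s\in\R^k,\,v\in\R^J}\Big\{q(s)+\sum_{j\in J}\varphi_j(v_j):\ Ws+Av=y-T(z)\Big\},
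\end{equation}
where $J$ is finite and $\inf\emptyset=\infty$. The set $Z$, the maps $c:Z\to[0,\infty)$ and $T:Z\to\R^m$, and the deterministic matrices $W$ and $A$ are arbitrary. The function $q:\R^k\to[0,\infty]$ is Borel and \emph{subadditive}, meaning that
\[
q(0)=0,\qquad q(s+s')\le q(s)+q(s').
\]
Infinite values of $q$ can express sign and integrality constraints. Each $\varphi_j$ is a \emph{penalty}, that is, a convex function $\R\to[0,\infty)$. A \emph{shortage penalty} is a penalty that is nondecreasing, is not identically zero, and tends to $0$ at $-\infty$. The \emph{marginal cost} of a penalty is its right derivative.

A \emph{plan} consists of a decision $z^\circ$ and random vectors $S,V$ such that $WS+AV=Y-T(z^\circ)$ almost surely and the three costs
\[
C=c(z^\circ),\qquad L=\E\,q(S),\qquad R=\sum_{j}\E\,\varphi_j(V_j)
\]
are finite. An optimal solution of \eqref{eq:sp} with finite cost, together with an optimal recourse, is an example.

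We call an instance \emph{finite} if $Z$ and the support of $Y$ are finite and $0<\min F<\infty$. The price of point forecasting of a nonempty class $\cC$ of penalties is
\begin{equation}\label{eq:price}
\Pi(\cC)=\sup\ \min_{\hat y\in\R^m}\ \max_{z\in\arg\min f(\cdot\,;\hat y)}\ \frac{F(z)}{\min F},
\end{equation}
where the supremum runs over finite instances with all $\varphi_j\in\cC$. A finite instance has plans of cost arbitrarily close to $\min F$, so a guarantee against every plan bounds $\Pi$. Ties in \eqref{eq:price} are resolved against the decision maker, which excludes the anticipative solutions discussed in \cite{Munoz}. Our lower bounds also hold when ties are resolved in her favor.

Exactness of a single scenario goes back to the certainty equivalence theorem for quadratic costs \cite{Simon,Theil}. The closest result to ours is that of Homem-de-Mello et al.\ \cite{Homem}, who show that, under mild assumptions, one scenario solves two-stage programs with a linear second stage, fixed recourse matrix and fixed costs. Schutte et al.\ \cite{Schutte} observe that this can fail if some entries of the right-hand side cannot be forecast. They also show that a given instance has no optimal scenario exactly when its optimal decision is beaten in every scenario. Er and Liu \cite{Er} give necessary and sufficient conditions for an optimal demand forecast to exist in newsvendor networks. These results decide whether the loss is zero, whereas we also bound its size. Constant-factor guarantees from one deterministic instance are known for certain combinatorial covering problems through boosted sampling \cite{Gupta}, which relies on cost-sharing properties of a particular approximation algorithm.

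Our arguments borrow from three other lines of work. Adding two recourse solutions is the classical reason why value functions of mixed-integer programs are subadditive \cite{Blair}. Reducing a worst-case ratio over all networks to a two-parameter inequality for one cost function follows Roughgarden's analysis of the price of anarchy \cite{Rough03,Rough15}, although the inequality here is a different one. Finally, the lossless case of our inequality is the condition of nonnegative cross-curvature from optimal transport \cite{FKM,LTV}, applied to $\varphi(y-z)$. For smooth $\varphi$ with $\varphi''>0$, the curvature formula in those papers reduces to log-concavity of $\varphi''$. We need this equivalence without smoothness, and we prove it through the concavity of $\varphi''\circ(\varphi')^{-1}$, a criterion for log-concavity that appears in \cite{Bobkov}.

\section{Solution strategy}\label{sec:strategy}

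\subsection{Main results}

A function $h:\R\to[0,\infty)$ is log-concave if $\log h$ is concave, with $\log0=-\infty$. Such a function satisfies
\begin{equation}\label{eq:lc}
h(a)\,h(b+\Delta)\le h(b)\,h(a+\Delta)\qquad(a\le b,\ \Delta\ge0).
\end{equation}
We write $v_+=\max(v,0)$ and, for $\lambda\ge1$,
\[
\mu(\lambda)=2\lambda-2\sqrt{\lambda(\lambda-1)}.
\]
Notice that $\mu(1)=2$ and $\mu(4/3)=4/3$.

\begin{thm}\label{thm:main}
Let $\cC_1$ be the class of shortage penalties with log-concave marginal cost.
\begin{itemize}
\item[(a)] Suppose that all $\varphi_j\in\cC_1$. For every distribution of $Y$, every plan and every $\lambda\ge1$, there is a forecast $\hat y$ with $f(z^\circ;\hat y)<\infty$ such that
\begin{equation}\label{eq:main}
F(z)\le\lambda C+L+\mu(\lambda)R+\lambda\big[f(z;\hat y)-f(z^\circ;\hat y)\big]\qquad\forall z\in Z.
\end{equation}
In particular, for $\lambda=4/3$, every solution of \eqref{eq:surrogate} has expected cost at most $\frac43(C+L+R)$.
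\item[(b)] $\Pi(\cC_1)=\Pi(\{(e^v-1)_+\})=4/3$.
\end{itemize}
\end{thm}

Inequality \eqref{eq:main} also covers inexact solvers, since an optimality gap $\epsilon$ in \eqref{eq:surrogate} adds at most $\lambda\epsilon$. Moreover, $\lambda$ can be adapted to the plan. For $\omega\in(0,1]$ and $\lambda=(1+\omega)^2/(4\omega)$ we have $\mu(\lambda)=1+\omega$. If $C>0$, the choice $\omega=\sqrt{C/(C+4R)}$ gives, for every solution of \eqref{eq:surrogate},
\begin{equation}\label{eq:refined}
F(z)\le L+\tfrac14\big(\sqrt C+\sqrt{C+4R}\big)^2.
\end{equation}
Section~\ref{sec:tight} shows that \eqref{eq:refined} is asymptotically attained, with $L=0$, for every positive ratio $R/C$.

We say that a penalty has a \emph{log-concave second derivative} if the measure $\varphi''$ is zero, is a point mass, or has a log-concave density.

\begin{thm}\label{thm:exact}
A class $\cC$ of penalties has $\Pi(\cC)=1$ if and only if each of its members has a log-concave second derivative.
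\end{thm}

For a class $\cC$ of shortage penalties, let $\kappa(\cC)$ be the smallest $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
\varphi(a)\,\varphi(b+\Delta)\le\kappa\,\varphi(b)\,\varphi(a+\Delta)\qquad(\varphi\in\cC,\ a\le b,\ \Delta\ge0),
\end{equation}
and let $\kappa(\cC)=\infty$ if there is none.

\begin{thm}\label{thm:bounded}
Let $\cC$ be a class of shortage penalties and $\kappa=\kappa(\cC)$. Then
\[
\frac{\kappa}{16\,(3+\log_2\kappa)}\le\Pi(\cC)\le\kappa+2,
\]
where both bounds are read as $\infty$ if $\kappa=\infty$. Furthermore, $\Pi(\cC)$ is finite if and only if there is a constant $K$ such that each $\varphi\in\cC$ satisfies $\varphi\le\ell\le K\varphi$ for some log-concave function $\ell$.
\end{thm}

We prove Theorem~\ref{thm:main}(a) in the rest of this section. The lower bounds of Theorems~\ref{thm:main} and~\ref{thm:bounded} are proved in Section~\ref{sec:examples}. Theorem~\ref{thm:exact} is proved in \ref{app:exact}, and the rest of Theorem~\ref{thm:bounded} in \ref{app:bounded}.

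\subsection{Reduction to a single penalty}

Let $\varphi$ be a penalty and $U$ a real random variable. We call $u\in\R$ a \emph{$(\lambda,e)$-proxy} for $(\varphi,U)$ if
\begin{equation}\label{eq:proxy}
\E\,\varphi(U+\Delta)\le e+\lambda\big[\varphi(u+\Delta)-\varphi(u)\big]\qquad\forall\Delta\in\R.
\end{equation}
The next lemma assembles one proxy per penalty into a forecast. It uses only the marginal distributions of the $V_j$.

\begin{lem}\label{lem:transfer}
Consider a plan and let $\lambda\ge1$. Suppose that $u_j$ is a $(\lambda,e_j)$-proxy for $(\varphi_j,V_j)$ for each $j$, and set $\hat y=T(z^\circ)+Au$. Then $f(z^\circ;\hat y)<\infty$ and
\[
F(z)\le\lambda C+L+\sum_je_j+\lambda\big[f(z;\hat y)-f(z^\circ;\hat y)\big]\qquad\forall z\in Z.
\]
\end{lem}

\begin{proof}
The recourse $(0,u)$ is feasible for $z^\circ$ under $\hat y$, so
\begin{equation}\label{eq:reference}
f(z^\circ;\hat y)\le C+\sum_j\varphi_j(u_j).
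\end{equation}
Let $(s,v)$ be feasible for $z$ under $\hat y$. Then, almost surely,
\[
W(S+s)+A(V+v-u)=Y-T(z^\circ)+\hat y-T(z)-Au=Y-T(z),
\]
so $(S+s,V+v-u)$ is feasible for $z$ under $Y$. Subadditivity and \eqref{eq:proxy} with $\Delta=v_j-u_j$ give
\begin{align*}
F(z)&\le c(z)+q(s)+L+\sum_je_j+\lambda\sum_j\big[\varphi_j(v_j)-\varphi_j(u_j)\big]\\
&\le L+\sum_je_j+\lambda\Big[c(z)+q(s)+\sum_j\varphi_j(v_j)\Big]-\lambda\sum_j\varphi_j(u_j).
\end{align*}
Take the infimum over $(s,v)$ and apply \eqref{eq:reference}.
\end{proof}

\subsection{Construction of the forecast}

A proxy must balance two errors. If it is too low, the surrogate underestimates the cost of creating more shortage. If it is too high, the surrogate overestimates the savings from removing shortage. We take the lowest value for which the first error is within a factor $\lambda$, and use log-concavity to control the second.

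\begin{lem}\label{lem:key}
Let $\varphi\in\cC_1$, $\lambda\ge1$ and $B=\E\,\varphi(U)<\infty$. Then $(\varphi,U)$ has a $(\lambda,\mu(\lambda)B)$-proxy $u$ with $\varphi(u)\le B$.
\end{lem}

\begin{proof}
Let $\psi$ be the marginal cost. It is nondecreasing and right-continuous, it tends to $0$ at $-\infty$, and $\varphi(v)=\int_{-\infty}^v\psi$. A convolution of log-concave functions is log-concave \cite{Prekopa}, so $\varphi$ is log-concave too. Put $v_0=\inf\{v:\psi(v)>0\}\in[-\infty,\infty)$ and
\[
\cA=\big\{a\in\R:\ a\ge v_0,\ \ \E\,\psi(U+t)\le\lambda\,\psi(a+t)\ \ \forall t\ge0\big\}.
\]
The proxy will be $\inf\cA$. In Steps 1 and 2 we fix $a>v_0$ with $a\notin\cA$ and write $\theta=\varphi(a)>0$. There is then $t\ge0$ such that
\[
\rho(v)=\frac{\psi(v+t)}{\psi(a+t)}\qquad\text{satisfies}\qquad\E\,\rho(U)>\lambda.
\]

\emph{Step 1: an affine bound on $\rho$ in terms of $\varphi$.} Let $\gamma\ge0$ be a supergradient of $\log\psi$ at $a+t$. The function $\rho$ is locally Lipschitz on $(v_0,\infty)$. By concavity of $\log\psi$ and by \eqref{eq:lc}, almost everywhere,
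\begin{align*}
\rho'(v)&\le\gamma\rho(v)\le\gamma\,\psi(v)/\psi(a)&&\text{for }v>a,\\
\rho'(v)&\ge\gamma\rho(v)\ge\gamma\,\psi(v)/\psi(a)&&\text{for }v_0<v<a.
\end{align*}
Integrating from $a$ yields $\rho(v)\le1+\gamma(\varphi(v)-\theta)/\psi(a)$ for all $v>v_0$. This extends to $v\le v_0$, because $\rho$ is nondecreasing and $\varphi$ is continuous and vanishes there. With $\sigma=1-\gamma\theta/\psi(a)\le1$, the bound reads
\begin{equation}\label{eq:affine}
\rho(v)-\sigma\le(1-\sigma)\,\varphi(v)/\theta\qquad\forall v\in\R.
\end{equation}
Letting $v\to-\infty$ shows that $\sigma\ge0$. Taking expectations gives $(\lambda-\sigma)\theta<(1-\sigma)B$. Hence $\sigma<1$ and
\begin{equation}\label{eq:theta}
\theta\le\frac{1-\sigma}{\lambda-\sigma}\,B\le B.
\end{equation}

\emph{Step 2: the savings from a downward shift.} Let $\delta\ge0$ and put $d=\varphi(a)-\varphi(a-\delta)\in[0,\theta]$. We claim that
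\begin{equation}\label{eq:savings}
\varphi(v)-\varphi(v-\delta)\ge d\,(\rho(v)-\sigma)\qquad\forall v\in\R.
\end{equation}
If $v\ge a$ and $w\in[0,\delta]$, apply \eqref{eq:lc} to $\psi$ at the points $a-w\le v-w$ with shift $t+w$. This gives $\psi(v-w)\ge\rho(v)\psi(a-w)$. Integrating over $w$ shows that the left side of \eqref{eq:savings} is at least $d\rho(v)$. If $v<a$, inequality \eqref{eq:lc} for $\varphi$ gives $\varphi(v-\delta)\,\theta\le\varphi(a-\delta)\varphi(v)$. The left side of \eqref{eq:savings} is then at least $d\varphi(v)/\theta$, and \eqref{eq:affine} completes the claim.

Taking expectations in \eqref{eq:savings} gives $B-\E\,\varphi(U-\delta)\ge d(\lambda-\sigma)$. By \eqref{eq:theta},
\begin{equation}\label{eq:down}
\E\,\varphi(U-\delta)+\lambda d\le B+\sigma\theta\le\Big(1+\frac{\sigma(1-\sigma)}{\lambda-\sigma}\Big)B\le\mu(\lambda)B.
\end{equation}
For the last inequality, set $\zeta=\lambda-\sigma>0$. The factor in parentheses equals $2\lambda-\zeta-\lambda(\lambda-1)/\zeta$, which is at most $\mu(\lambda)$.

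\emph{Step 3: choice of the proxy.} Since $\varphi$ is unbounded, \eqref{eq:theta} shows that $\cA$ contains all large numbers. The set $\cA$ is also bounded below. This is clear if $v_0$ is finite. Otherwise $\E\,\psi(U)>0$, while $\psi(a)\to0$ as $a\to-\infty$. Thus $u=\inf\cA$ is finite, and $u\in\cA$ by right-continuity.

For $\Delta\ge0$, integrating the inequality that defines $\cA$ over $t\in[0,\Delta]$ gives \eqref{eq:proxy} with $e=B\le\mu(\lambda)B$. Now let $\Delta=-\delta<0$. If $u=v_0$, then $\varphi(u)=\varphi(u-\delta)=0$ and $\E\,\varphi(U-\delta)\le B$, as required. If $u>v_0$, let $a\uparrow u$ in \eqref{eq:down} and \eqref{eq:theta}. By continuity of $\varphi$, we obtain \eqref{eq:proxy} and $\varphi(u)\le B$.
\end{proof}

Theorem~\ref{thm:main}(a) follows by inserting these proxies into Lemma~\ref{lem:transfer}.

\section{Applications}\label{sec:applications}

\subsection{Newsvendor problem}

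In a multi-item newsvendor problem with a menu of supply contracts, a decision is a pair $(z,c)$ of an order vector and its price. The cost is
\begin{equation}\label{eq:newsvendor}
c+\sum_j\varphi_j(y_j-z_j).
\end{equation}
All our lower bounds on $\Pi$ use instances of this form. Negative orders and demands can be removed from a finite instance by adding a constant to both. Table~\ref{tab:prices} lists the prices of some penalties.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Penalty & Price & Source\\
\hline
$v_+$,\ \ $|v|$,\ \ $v^2$,\ \ $e^v$,\ \ $v_+^p$ with $p\ge2$ & $1$ & Theorem~\ref{thm:exact}\\
$v_+^p$ with $1<p<2$,\ \ $v_++v_+^2$ & in $(1,4/3]$ & Theorems~\ref{thm:main} and \ref{thm:exact}\\
$(e^v-1)_+$ & $4/3$ & Theorem~\ref{thm:main}\\
$v_++M(v-1)_+$ with $M\ge2$ & $\Theta(M/\log M)$ & Proposition~\ref{prop:reserve}\\
$\exp(v_+^2)-1$ & $\infty$ & Theorem~\ref{thm:bounded}\\
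\hline
\end{tabular}
\caption{Price of point forecasting for some penalties.}\label{tab:prices}
\end{table}

These guarantees require a forecast that depends on the decision problem. Take one item with penalty $v_+$, orders $z\in[0,1]$ and unit cost $d\in(0,1)$. Let $Y=1$ with probability $p\le1/4$ and $Y=0$ otherwise. The surrogate orders the projection $z$ of $\hat y$ onto $[0,1]$. Suppose that $\hat y$ does not depend on $d$. If $z\ge\sqrt p$, then $d=1/2$ gives $F(z)\ge\sqrt p/2$ and $F(0)=p$. If $z<\sqrt p$, then $d=p^{3/2}$ gives $F(z)\ge p/2$ and $F(1)=p^{3/2}$. In both cases the ratio is at least $1/(2\sqrt p)$, which is unbounded as $p\to0$.

\subsection{Product placement problem}

In the product placement problem of \cite{Munoz}, stock $z$ is placed at the nodes of a network with node-arc matrix $N$ and uncapacitated arcs. Once the demand $y$ is known, shipments $s\ge0$ and unmet demands $v$ must satisfy $Ns\le z-y+v$. Adding a slack variable puts this problem in the form \eqref{eq:cost}. If the penalties vanish on $(-\infty,0]$, the constraint $v\ge0$ can be dropped, since replacing $v$ with $v_+$ preserves feasibility and cost.

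Our results allow any first stage with nonnegative cost, including warehouse opening costs, budgets and integer lots. Shipping costs may be linear, concave, fixed-charge or per truckload, since all of these are subadditive. Suppose that demand is forecast at every node and that an optimal plan exists. With shortage costs $c_1v_++c_2v_+^2$, whose nonnegative coefficients may vary by node, some forecast is within $4/3$ of the stochastic optimum on every network. On finite instances, some forecast is optimal if the shortage cost at each node is purely linear or purely quadratic.

\subsection{Power system with limited reserves}

Suppose that an imbalance is covered by a reserve of capacity $h$ at unit cost $\pi$, and that the remainder is shed at unit cost $(1+M)\pi$. The forecast may alter the imbalance but not the capacity. The corresponding class is
\[
\mathcal R_M=\big\{\pi[v_++M(v-h)_+]:\ \pi,h>0\big\}.
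\]

\begin{prop}\label{prop:reserve}
For $M\ge2$ and every nonempty $\cC\subseteq\mathcal R_M$,
\[
\frac{M+3}{64\,(1+\log_2(M+3))}\le\Pi(\cC)\le1+\frac{4M}{\log_2M}.
\]
\end{prop}

The proof is given in \ref{app:bounded}. Thus, when load shedding is much more expensive than reserves and the first stage is nonconvex, every point forecast can be far from optimal.

\subsection{Multi-stage problems}

Consider a finite scenario tree with $H$ stages, in which $Y_t$ is observed at stage $t$. The decisions $\xi_t=(s_t,v_t)$ must satisfy $\mathbf A\xi=Y$, where $\mathbf A$ is deterministic and block lower triangular. The total cost is
\[
G(\xi)=\sum_tq_t(s_t)+\sum_j\varphi_j(v_j),
\]
where each $q_t\ge0$ is subadditive and $j$ runs over the components of $v_1,\dots,v_H$.

At stage $t$, a \emph{rolling-horizon policy} forms a path $\hat y^t$ from the observations $Y_1,\dots,Y_t$ and a forecast of the remaining blocks. It minimizes $G(\xi)$ subject to $\mathbf A\xi=\hat y^t$, with past decisions fixed, and implements block $t$. We assume that each feasible problem of this kind attains its minimum. Any minimizer may be selected at each node of the tree.

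\begin{thm}\label{thm:multi}
Let $(S,V)$ be a feasible non-anticipative policy with finite expected subadditive cost $L$ and expected penalty cost $R$. If all $\varphi_j\in\cC_1$, there are non-anticipative forecasts for which the rolling-horizon policy is feasible and has expected cost at most $L+HR$. If instead all $\varphi_j$ have log-concave second derivatives, the same holds with the bound $L+R$.
\end{thm}

The proof is given in \ref{app:multi}. We do not claim that the factor $H$ is sharp.

\section{Worst-case examples}\label{sec:examples}

Both examples have the form \eqref{eq:newsvendor}. They contain a reference contract $z^\circ$ with low expected cost and finitely many contracts with high expected cost. Under every forecast, the surrogate strictly prefers one of the latter to $z^\circ$.

\subsection{The factor $4/3$ is sharp}\label{sec:tight}

Fix $r>0$ and an integer $n\ge\max(3,1/r)$. There are $n$ items with penalty $(e^v-1)_+$. One item, chosen uniformly, has demand $\log(rn)$, and the others have demand $0$. Write $w_j=e^{-z_j}$ and $t_j=e^{\hat y_j}$. The surrogate and expected costs of a contract $(z,c)$ are
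\[
f=c+\sum_j(t_jw_j-1)_+,\qquad
F=c+\sum_j\Big[\big(1-\tfrac1n\big)(w_j-1)_++\big(rw_j-\tfrac1n\big)_+\Big].
\]
The reference contract has $w=(1,\dots,1)$ and price $C=n/(1+r)$. Its expected penalty is $R=rn-1$. Put $\Gamma=(n-2)(1+r)-1>0$.

Given $t\in[0,2\Gamma+2]^n$, let $\tau_j=\max(t_j,1)$ and let $i$ minimize $\tau_i$. The surrogate cost of the reference contract is $P=C+\sum_j(\tau_j-1)>0$. Consider the contract with
\[
c=0,\qquad w_i=P/\tau_i,\qquad w_j=1/\tau_j\quad(j\ne i).
\]
Its surrogate cost at $t$ is at most $(P-1)_+<P$. Since $\tau_i\le\tau_j$ for all $j$,
\[
(1+r)w_i\ge\sum_j\frac{1+(1+r)(\tau_j-1)}{\tau_j}=n(1+r)-\sum_j\frac r{\tau_j}.
\]
Its expected cost therefore satisfies
\begin{align*}
F&\ge\big(1+r-\tfrac1n\big)w_i+\sum_{j\ne i}\frac r{\tau_j}-2\\
&\ge\big(1-\tfrac1n\big)\Big[(1+r)w_i+\sum_j\frac r{\tau_j}\Big]-r-2\ \ge\ \Gamma.
\end{align*}
The strict preference for this contract persists in a neighborhood of $t$. By compactness, finitely many such contracts cover $[0,2\Gamma+2]^n$. We add one more contract, with $c=\Gamma$ and $w=(\frac12,\dots,\frac12)$. If some $t_j>2\Gamma+2$, it reduces the surrogate penalty by at least $t_j/2>\Gamma$, so it is strictly preferred to $z^\circ$.

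In the resulting finite instance, every surrogate solution under every forecast has expected cost at least $\Gamma$. For $r=1$,
\[
\frac{\Gamma}{C+R}=\frac{2n-5}{3n/2-1}\ \longrightarrow\ \frac43 .
\]
Together with part (a), this proves Theorem~\ref{thm:main}(b). For general $r$, we have $R/C\to r(1+r)$, and both $\Gamma/n$ and $(\sqrt C+\sqrt{C+4R})^2/(4n)$ tend to $1+r$. Hence \eqref{eq:refined} is sharp as well.

\subsection{Penalties that are far from log-concave}\label{sec:far}

Let $\varphi$ be a shortage penalty, and take $a\le b$ and $\Delta\ge0$ with $\varphi(a)>0$. Write
\[
\alpha=\varphi(a),\quad\alpha'=\varphi(a+\Delta),\quad\beta=\varphi(b),\quad\beta'=\varphi(b+\Delta),\quad K=\frac{\alpha\beta'}{\beta\alpha'},
\]
and suppose that $K\ge1$. We show that
\begin{equation}\label{eq:Klower}
\Pi(\{\varphi\})\ge\frac K{16\,(3+\log_2K)}.
\end{equation}
Letting $K$ approach $\kappa(\cC)$ then gives the lower bound of Theorem~\ref{thm:bounded}.

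Let $I=\lfloor\log_2K\rfloor+1$ and choose an integer $N\ge4\alpha'/\alpha$. For $i=1,\dots,I$, group $i$ contains $2^iN$ items. Independently, each has demand $b$ with probability $p_i=2^{-i}\alpha/\beta$, and demand $-D$ otherwise. With $n$ the total number of items, we take $D>0$ so large that $n\varphi(-D)\le N\alpha$ and $\varphi(a-D)<\alpha/2$. The reference contract orders nothing and has price $N\alpha$, so $F(z^\circ)\le(I+2)N\alpha$.

Put $k_i=\lfloor2^{i-3}N\alpha/\alpha'\rfloor$, so that $2^{i-4}N\alpha/\alpha'\le k_i\le2^{i-3}N$. The other contracts are the following, with all unspecified orders equal to $0$.
\begin{itemize}
\item[-] For each $i$ and each set of $k_i$ items in group $i$, a contract of price $0$ orders $-\Delta$ for these items. If $i\ge2$, it also orders $D$ for every item in group $i-1$. Its expected cost is at least $k_ip_i\beta'\ge KN\alpha/16$.
\item[-] A final contract of price $2^{I-2}N\alpha\ge KN\alpha/4$ orders $D$ for every item in group $I$.
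\end{itemize}

Fix a forecast. Call a group \emph{high} if at least half of its items have $\hat y_j>a$. By convexity, ordering $D$ for such an item reduces its surrogate penalty by at least $\varphi(a)-\varphi(a-D)>\alpha/2$. Ordering $D$ throughout a high group $i$ thus saves more than $2^{i-2}N\alpha$.

If all groups are high, the final contract beats $z^\circ$. Otherwise, let $i$ be the first group that is not high, and choose $k_i$ of its items with $\hat y_j\le a$. The corresponding contract raises their surrogate penalty by at most $k_i\alpha'\le2^{i-3}N\alpha$. It saves more than this amount, on group $i-1$ if $i\ge2$ and on the price if $i=1$. Hence $z^\circ$ never solves the surrogate. The ratio is at least $K/(16(I+2))$, which proves \eqref{eq:Klower}.

\section{Conclusions}\label{sec:conclusions}

We have quantified the assumption that one scenario can produce a good decision, for programs of the form \eqref{eq:cost}. The worst case is governed by the shape of the penalties. Log-concave second derivatives give exact solutions, shortage penalties with log-concave marginal cost give the sharp factor $4/3$, and shortage penalties that are far from log-concave can make every forecast poor. None of these bounds depends on the number of variables or on the network.

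The forecasts are constructed from a benchmark plan, and they may modify entries of the right-hand side that are actually deterministic. The results therefore describe what training can achieve at best. They do not provide an efficient training algorithm, and a restricted family of forecasting functions may lose more. Bounding that additional loss, and finding the correct dependence on $H$ in Theorem~\ref{thm:multi}, remain open.

\appendix

\section{Exactness}\label{app:exact}

Throughout this appendix, $\varphi$ is a penalty with marginal cost $\psi$, and $D_u(\Delta)=\varphi(u+\Delta)-\varphi(u)$. Sufficiency in Theorem~\ref{thm:exact} follows from Lemma~\ref{lem:transfer} and the next lemma.

\begin{lem}\label{lem:exact}
If $\varphi$ has a log-concave second derivative and $U$ has finite support, then $(\varphi,U)$ has a $(1,\E\,\varphi(U))$-proxy.
\end{lem}

\begin{proof}
We need $u$ with $\E D_U\le D_u$. If $\varphi''=0$, any $u$ works. If $\varphi''$ is a point mass at $u$, then $D_u(\Delta)=\max(\Delta\inf\psi,\Delta\sup\psi)\ge D_v(\Delta)$ for all $v$.

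Otherwise, let $h$ be the log-concave density and let $\Omega$ be the interior of $\{h>0\}$. Then $\psi$ is continuous, strictly increasing on $\Omega$, and constant on each side of $\Omega$. By integration, it suffices to find $u$ such that
\begin{equation}\label{eq:crossing}
\E\,\psi(U+t)\le\psi(u+t)\ \ (t\ge0),\qquad\E\,\psi(U+t)\ge\psi(u+t)\ \ (t\le0).
\end{equation}
If $\E\,\psi(U)=\inf\psi$, then $U\le\inf\Omega$ almost surely, and $u=\inf\Omega$ satisfies \eqref{eq:crossing}. The case $\E\,\psi(U)=\sup\psi$ is symmetric. In the remaining case, choose $u\in\Omega$ with $\psi(u)=\E\,\psi(U)$ and consider
\[
v\mapsto\psi(v+t)-\frac{h(u+t)}{h(u)}\,\psi(v).
\]
For $t\ge0$, inequality \eqref{eq:lc} shows that its derivative is nonnegative for $v<u$ and nonpositive for $v>u$. The function is thus maximized at $u$. For $t\le0$ the signs are reversed and it is minimized at $u$. Evaluating at $U$ and taking expectations gives \eqref{eq:crossing}.
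\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:exact}]
Suppose that $\Pi(\{\varphi\})=1$. Let $\Lambda=(\inf\psi,\sup\psi)$. If $\Lambda$ is empty, then $\varphi''=0$, so assume that it is not.

\emph{Step 1.} Let $U$ have finite support, put $G=\E D_U$, and let $p\in\Lambda\cap\partial G(0)$. We claim that there is $u\in\R$ with
\begin{equation}\label{eq:majorant}
G\le D_u\qquad\text{and}\qquad p\in\partial\varphi(u).
\end{equation}
Take a finite set $E\subset\R\setminus\{0\}$, $\epsilon>0$ and a large constant $c_0$. Consider one item with demand $U$. Offer the order $0$ at price $c_0$ and, for each $\Delta\in E$, the order $-\Delta$ at price $c_0-G(\Delta)+\epsilon$. The order $0$ is the unique optimum of \eqref{eq:sp}, so it solves the surrogate for some forecast $u$. This means that $G\le D_u+\epsilon$ on $E$.

Let $E$ increase to the nonzero rationals and $\epsilon\downarrow0$, and pass to a subsequence along which the forecasts converge in $[-\infty,\infty]$. The limit $+\infty$ would give $-p\le G(-1)\le-\sup\psi$, and the limit $-\infty$ would give $p\le G(1)\le\inf\psi$. Both contradict $p\in\Lambda$. The limit $u$ is therefore finite, and by continuity $p\Delta\le G(\Delta)\le D_u(\Delta)$ for all $\Delta$. This proves \eqref{eq:majorant}.

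\emph{Step 2.} For $p\in\Lambda$, the set $\{v:p\in\partial\varphi(v)\}$ is a nonempty compact interval $[a,b]$. Suppose that $a<b$, and let $U$ be uniform on $\{a,b\}$. Then $G(\Delta)>p\Delta$ for every $\Delta\ne0$. However, each $u\in[a,b]$ has $D_u(\Delta)=p\Delta$ for some $\Delta\ne0$, which contradicts \eqref{eq:majorant}.

The interval is thus a single point $\nu(p)$. The map $\nu$ is the derivative of the convex conjugate of $\varphi$ on $\Lambda$, so it is continuous and nondecreasing. Apply \eqref{eq:majorant} to a distribution on $\{\nu(p_0),\nu(p_1)\}$, with $p$ the corresponding average of $p_0$ and $p_1$. This shows that $p\mapsto D_{\nu(p)}(\Delta)$ is concave for every $\Delta$. Consequently,
\[
g_\Delta(p)=\varphi(\nu(p)+\Delta)-2\varphi(\nu(p))+\varphi(\nu(p)-\Delta)
\]
is concave and nonnegative on $\Lambda$.

\emph{Step 3.} If $\nu$ is constant, then $\varphi''$ is a point mass. Otherwise, $\nu(\Lambda)$ is a nondegenerate interval and contains a point where $\varphi$ is differentiable. The jump of $\psi$ at $\nu(p)$ equals $\lim_{\Delta\downarrow0}g_\Delta(p)/\Delta$. This is a nonnegative concave function on the open interval $\Lambda$ that vanishes somewhere, so it vanishes everywhere. Every kink of $\varphi$ lies in $\nu(\Lambda)$. Hence $\psi$ is continuous, maps the open interval $\Omega=\nu(\Lambda)$ bijectively onto $\Lambda$, and is constant on each side of $\Omega$.

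\emph{Step 4.} Since $\psi$ is differentiable almost everywhere, the concave functions $n^2g_{1/n}$ converge to finite limits on a dense subset of $\Lambda$. Concave functions that do so converge locally uniformly on all of $\Lambda$ to a finite concave function $g$ \cite[Theorem~10.8]{Rockafellar}. Second difference quotients of $\varphi$ converge to $\varphi''$ as distributions, so $\psi'=g\circ\psi$ on $\Omega$.

The function $g$ is nonnegative, concave and not identically zero, and is therefore positive on $\Lambda$. It follows that $\log\psi'$ is locally Lipschitz on $\Omega$, with right derivative $g'_+\circ\psi$. This derivative is nonincreasing. Thus $\psi'$, extended by zero outside $\Omega$, is a log-concave density of $\varphi''$.
\end{proof}

\section{Boundedness}\label{app:bounded}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
The lower bound was proved in Section~\ref{sec:far}. For the upper bound, let $\kappa<\infty$, $\varphi\in\cC$ and $B=\E\,\varphi(U)<\infty$. By Lemma~\ref{lem:transfer}, it suffices to find a $(\kappa+1,(\kappa+2)B)$-proxy.

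If $B=0$, then $U\le u=\max\{v:\varphi(v)=0\}$ almost surely, and this $u$ works. If $B>0$, choose $u$ with $\varphi(u)=B$. Let $\Delta\ge0$. Using monotonicity for $v\le u$ and \eqref{eq:kappa} for $v>u$, we get
\[
\varphi(v+\Delta)\le\big(1+\kappa\varphi(v)/B\big)\,\varphi(u+\Delta).
\]
For $\Delta<0$ we have $\E\,\varphi(U+\Delta)\le B$. In both cases,
\[
\E\,\varphi(U+\Delta)\le B+(\kappa+1)\varphi(u+\Delta)=(\kappa+2)B+(\kappa+1)\big[\varphi(u+\Delta)-\varphi(u)\big].
\]

It remains to relate $\kappa$ to log-concave functions. If each $\varphi\in\cC$ satisfies $\varphi\le\ell\le K\varphi$ with $\ell$ log-concave, then \eqref{eq:lc} gives $\kappa\le K^2$. For the converse we use the standard stability argument for midpoint concavity. Let $\kappa<\infty$ and $h=\log\varphi$ on the interval $\{\varphi>0\}$. By \eqref{eq:kappa},
\[
h(v-\delta)+h(v+\delta)\le2h(v)+\log\kappa.
\]
On a compact subinterval, let $\chi$ be the maximum excess of the chord of $h$ over $h$, attained at $v$. Taking $\delta$ to be the distance from $v$ to the nearer endpoint gives $2\chi\le\chi+\log\kappa$. Every chord thus lies below $h+\log\kappa$. In one dimension, the least concave majorant $\hat h$ is the supremum of the chords, so $h\le\hat h\le h+\log\kappa$. The function $\ell=e^{\hat h}$, extended by zero, is log-concave and satisfies $\varphi\le\ell\le\kappa\varphi$.
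\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reserve}]
The lower bound is \eqref{eq:Klower} with $a=\Delta=h/2$ and $b=h$, for which $K=(M+3)/4$.

For the upper bound, let $\varphi\in\mathcal R_M$, $B=\E\,\varphi(U)$ and $\lambda\ge2$. For $\Delta\ge0$,
\[
(v+\Delta-h)_+-(v-h)_+\le(\Delta-h)_++\Delta v_+/h .
\]
This is immediate for $v\le0$ and for $v\ge h$. For $0<v<h$ it follows from convexity of the left side on $[0,h]$. Since $\pi v_+\le\varphi(v)$, we obtain
\[
\E\,\varphi(U+\Delta)\le B+\Big(1+\frac{MB}{\pi h}\Big)\varphi(\Delta),
\]
which also holds for $\Delta<0$. Hence $u=0$ is a $(\lambda,B)$-proxy if $MB\le(\lambda-1)\pi h$.

Otherwise $\lambda\pi h<2MB$, and we use $u=h$. This is a $(\lambda,B+\lambda\pi h)$-proxy, because $\varphi$ is nondecreasing, has its largest slope to the right of $h$, and satisfies $\varphi(h)=\pi h$.

Let $\lambda$ range over $2,4,\dots,2^I$ with $I=\lceil\log_2M\rceil$. These values sum to at most $4M$. For each penalty, the extra terms $\lambda\pi h$ that occur are below $2MB$ and grow geometrically, so they sum to at most $4MB$. Averaging the $I$ bounds of Lemma~\ref{lem:transfer} shows that, for one of the $I$ forecasts, every surrogate solution costs at most $L+R+4M(C+R)/I$.
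\end{proof}

\section{Rolling horizon}\label{app:multi}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Let $\E_t$ denote expectation given the information at stage $t$, and let $t(j)$ be the stage of $v_j$. Set $u_j^t=V_j$ for $t\ge t(j)$. For $t<t(j)$, proceed backward and let $u_j^t$ be a proxy with $\lambda=1$ for the conditional distribution of $u_j^{t+1}$ at stage $t$. We use Lemma~\ref{lem:key} in the first case of the theorem and Lemma~\ref{lem:exact} in the second.

Let $\eta^t$ be the trajectory with $v$-part $u^t$ and $s$-part $(S_1,\dots,S_t,0,\dots,0)$, and define $\hat y^t=\mathbf A\eta^t$. This path is known at stage $t$. Its first $t$ blocks are $Y_1,\dots,Y_t$, because $\mathbf A$ is block lower triangular. Notice also that $\eta^H=(S,V)$.

Let $\xi^t$ be the trajectory selected at stage $t$, and put $d_t=G(\xi^t)-G(\eta^t)$. Since $\eta^1$ is feasible at stage $1$, we have $d_1\le0$. The difference $\eta^{t+1}-\eta^t$ vanishes in its first $t$ blocks, so $\xi^t+\eta^{t+1}-\eta^t$ is feasible at stage $t+1$. By induction, every lookahead problem is feasible.

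Let $\Delta$ be the $v$-part of $\xi^t-\eta^t$, which is known at stage $t$. Optimality of $\xi^{t+1}$ and subadditivity of $q_{t+1}$ give
\[
d_{t+1}-d_t\le\sum_j\Big\{\varphi_j(u_j^{t+1}+\Delta_j)-\varphi_j(u_j^{t+1})-\varphi_j(u_j^t+\Delta_j)+\varphi_j(u_j^t)\Big\}.
\]
Terms with $t(j)\le t$ vanish. In the second case of the theorem, every other term has nonpositive conditional expectation by \eqref{eq:proxy}, so $\E\,d_H\le0$. In the first case, $\mu(1)=2$ shows that this conditional expectation is at most $\E_t\varphi_j(u_j^{t+1})$. Repeated use of the bound $\varphi(u)\le B$ in Lemma~\ref{lem:key} shows that the latter is at most $\E_t\varphi_j(V_j)$. Hence $\E\,d_H\le(H-1)R$. The implemented trajectory is $\xi^H$, and $\E\,G(\xi^H)=L+R+\E\,d_H$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Donti} P. Donti, B. Amos, J. Z. Kolter, Task-based end-to-end model learning in stochastic optimization, Advances in Neural Information Processing Systems (2017) 5484--5494.
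\bibitem{SPO} A. N. Elmachtoub, P. Grigas, Smart ``predict, then optimize'', Management Science 68 (2022) 9--26.
\bibitem{Munoz} M. A. Mu\~noz, S. Pineda, J. M. Morales, A bilevel framework for decision-making under uncertainty with contextual information, Omega 108 (2022) 102575.
\bibitem{Homem} T. Homem-de-Mello, J. Valencia, F. Lagos, G. Lagos, Forecasting outside the box: Application-driven optimal pointwise forecasts for stochastic optimization, arXiv:2411.03520 (2024).
\bibitem{Schutte} N. Schutte, G. Veviurko, K. Postek, N. Yorke-Smith, Sufficient decision proxies for decision-focused learning, arXiv:2505.03953 (2025).
\bibitem{Er} C. Er, M. Liu, Decision-focused bias correction for fluid approximation, arXiv:2512.15726 (2025).
\bibitem{Bengio} Y. Bengio, E. Frejinger, A. Lodi, R. Patel, S. Sankaranarayanan, A learning-based algorithm to quickly compute good primal solutions for stochastic integer programs, Proceedings of CPAIOR (2020).
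\bibitem{Hemmati} A. Hemmati Golsefidi, D. Pisinger, Boiling down uncertainty: Deep generative scenario search with decision-guided evolution strategies for two-stage stochastic optimization, arXiv:2611.32573 (2026).
\bibitem{Simon} H. A. Simon, Dynamic programming under uncertainty with a quadratic criterion function, Econometrica 24 (1956) 74--81.
\bibitem{Theil} H. Theil, A note on certainty equivalence in dynamic planning, Econometrica 25 (1957) 346--349.
\bibitem{Gupta} A. Gupta, M. P\'al, R. Ravi, A. Sinha, Boosted sampling: Approximation algorithms for stochastic optimization, Proceedings of STOC (2004) 417--426.
\bibitem{Blair} C. E. Blair, R. G. Jeroslow, The value function of a mixed integer program: I, Discrete Mathematics 19 (1977) 121--138.
\bibitem{Rough03} T. Roughgarden, The price of anarchy is independent of the network topology, Journal of Computer and System Sciences 67 (2003) 341--364.
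\bibitem{Rough15} T. Roughgarden, Intrinsic robustness of the price of anarchy, Journal of the ACM 62 (2015), Article 32.
\bibitem{FKM} A. Figalli, Y.-H. Kim, R. J. McCann, When is multidimensional screening a convex program?, Journal of Economic Theory 146 (2011) 454--478.
\bibitem{LTV} F. L\'eger, G. Todeschi, F.-X. Vialard, Nonnegative cross-curvature in infinite dimensions: Synthetic definition and spaces of measures, arXiv:2409.18112 (2024).
\bibitem{Bobkov} S. Bobkov, Extremal properties of half-spaces for log-concave distributions, Annals of Probability 24 (1996) 35--48.
\bibitem{Prekopa} A. Pr\'ekopa, On logarithmic concave measures and functions, Acta Scientiarum Mathematicarum 34 (1973) 335--343.
\bibitem{Rockafellar} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
\end{thebibliography}

\end{document}
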